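\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}

\title{Elementary survival analysis of contact intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper re-examines the theorem that the Nelson-Aalen estimator of the contact interval cumulative hazard is unbiased, and that its marginal version, computed by a smoothed EM algorithm, is a nonparametric MLE.  Both assertions fail in a household of three, so the theorem cannot be proved as stated.  We give short proofs of corrected versions.  One application of Fubini's theorem yields the exact bias and identifies the contact networks on which it always vanishes.  On every network, the mean square of the largest error at ages up to $\tau$ with at least $y$ pairs at risk is at most $64\Lambda(\tau)/y$.  When infectors are unknown, the algorithm converges to a nonparametric MLE if smoothing is omitted, and to an MLE among histograms or nonnegative spline expansions if smoothing is suitably chosen.  An appendix shows that the unrestricted MLE can be inconsistent.
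\end{abstract}

\section{Introduction}
\label{sec:intro}
How infectiousness varies over the course of an infection matters for the timing of isolation and treatment.  It can be described by the hazard function of the \emph{contact interval}: the waiting time, counted from the moment one person becomes infectious, until he or she makes a contact capable of infecting a specified other person.  \citet{Kenah2011} proposed estimating the cumulative hazard $\Lambda$ of this interval nonparametrically.  The main result of that paper, given in its abstract and Sections~2.1--2.2, has two parts:
\begin{enumerate}
\item[(A)] With known infectors, the Nelson-Aalen estimator $\hat\Lambda$ is unbiased: $\hat\Lambda(\tau)-\Lambda(\tau\wedge\T)$ has mean zero, where $\T$ is the greatest age at which any pair is at risk.
\item[(B)] With unknown infectors, an EM algorithm that alternately averages $\hat\Lambda$ over transmission networks and smooths the result converges to a nonparametric maximum likelihood estimate (MLE).
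\end{enumerate}
The argument for (A), repeated in \citet{Kenah2012}, uses martingales indexed by infectiousness age.  The argument for (B) verifies that the M-step maximizes an expected log likelihood.  We know of no other proofs.

\emph{Neither (A) nor (B) holds in the stated generality, and we do not claim to prove them at that strength.}  A transmission at age $u$ creates a new case, whose own contacts later join the risk set at age $u$.  The risk set is therefore not predictable on the age scale, as the argument for (A) requires.  The argument for (B) leaves out the smoothing step, which changes the fixed points of the algorithm.  Our aim is to prove what survives as simply as we can.  The chain of martingales behind (A) is replaced by a single identity, obtained by integrating over one contact interval while holding the others fixed.  It proves (A) on every network for which (A) is true, and it leads to an error bound on all the others.

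Several of the ideas have precedents.  The loss of the martingale property on a duration scale is familiar from Markov renewal processes \citep{Gill} and trials with staggered entry \citep{SellkeSiegmund}, and we follow Gill in returning to calendar time to deal with it.  Our identity is an elementary relative of the formula of \citet{Mecke}.  \citet{Shin} study the bias of adaptively collected sample means by varying one observation at a time.  Lemma~\ref{lem:poisson} adapts the usual exponential proof that a counting process with a continuous deterministic compensator is Poisson \citep[see][]{Bremaud}.  The convergence argument in Section~\ref{sec:hazard} is the known one for emission tomography \citep{CsiszarTusnady, Vardi, Iusem}, written out in full.  We have not found the counterexamples or Theorems~\ref{thm:bias} and~\ref{thm:bound} in earlier work.

The remainder of Section~\ref{sec:intro} fixes the model and the estimators.  Section~\ref{sec:methods} contains the counterexamples and the corrected theorems, and Section~\ref{sec:discussion} lists what is left unproved.  Appendix~\ref{app:mle} gives an example of inconsistency.

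\subsection{Stochastic SEIR model and observed data}
Among $n$ people, some are \emph{imported infections}, infected at time $0$.  Person $i$ has infection time $t_i\le\infty$, latent period $\varepsilon_i\geq 0$ and infectious period $\iota_i>0$, and becomes infectious at $o_i=t_i+\varepsilon_i$.  Time since $o_i$ is called \emph{age}.  A \emph{pair} is an ordered pair $e=ij$ of distinct people such that the contact network allows $i$ to contact $j$ and $j$ is not imported.  We call $i$ its source and $j$ its target, and write $o_e=o_i$.

The contact intervals $\tau_e\in(0,\infty]$ are independent, with a common hazard function $\lambda$ and cumulative hazard $\Lambda$.  Thus
\begin{equation}
\Pr(\tau_e\in\mathrm{d}u)=\Pr(\tau_e\geq u)\dif\Lambda(u),\qquad 0<u<\infty.
\label{eq:hazard}
\end{equation}
They are also independent of the network, the imported infections and the latent and infectious periods, all of which we condition on and treat as constants.  If $\tau_{ij}\le\iota_i$, there is an infectious contact from $i$ to $j$ at time $o_i+\tau_{ij}$.  The earliest contact received by $j$ determines $t_j$ and the infector $v_j$.  Contact times are sums of latent periods and independent continuous variables along distinct paths, so almost surely no two finite ones coincide.

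Infections, onsets and removals are recorded up to a fixed time $T<\infty$.  The pair $e=ij$ is \emph{at risk} at age $u>0$ if
\[
Y_e(u)=\ind\{u\le\iota_i,\ o_i+u\le t_j\wedge T\}
\]
equals one.  Let $N_e(u)=\ind\{\tau_e\le u\}Y_e(\tau_e)$ indicate that $i$ infected $j$ under observation by age $u$.  Put $Y=\sum_eY_e$ and $N=\sum_eN_e$, and let $\T=\sup\{u:Y(u)>0\}$.  The function $Y$ is nonincreasing and left-continuous, and it can be computed without knowing the infectors.  Throughout, $\tau$ is a finite age with $\Lambda(\tau)<\infty$.  Empty suprema and $0/0$ are read as zero.

\subsection{Nelson-Aalen and marginal Nelson-Aalen estimators}
With known infectors, the estimator is
\[
\hat\Lambda(\tau)=\int_0^\tau\frac{\mathrm{d}N(u)}{Y(u)}.
\]
For unknown infectors, let $J$ be the set of non-imported infections observed.  For $j\in J$, let $\V_j$ contain those $i$ for which $ij$ is a pair and $a_{ij}=t_j-o_i$ lies in $(0,\iota_i]$.  We call these $a_{ij}$ the \emph{candidate ages}.  A working hazard $g$ gives the marginal estimate
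\begin{equation}
\widetilde\Lambda(\tau|g)=\sum_{j\in J}\sum_{i\in\V_j}p_{ij}\frac{\ind\{a_{ij}\le\tau\}}{Y(a_{ij})},
\qquad
p_{ij}=\frac{g(a_{ij})}{\sum_{l\in\V_j}g(a_{lj})}.
\label{eq:marginal}
\end{equation}
The algorithm in (B) starts from some $g^{(0)}$ and obtains $g^{(k+1)}$ by smoothing the increments of $\widetilde\Lambda(\cdot|g^{(k)})$, for instance with a kernel or a spline.

\section{Methods}
\label{sec:methods}
Write $\omega=(\tau_e)$ for the vector of contact intervals, and $\omega^{e,u}$ for the same vector with $\tau_e$ reset to $u$.

\begin{lemma}
\label{lem:reset}
For each pair $e$ and each measurable $H(u,\omega)\geq0$,
\begin{equation}
\E\int_0^\tau H(u,\omega)\dif N_e(u)=\E\int_0^\tau H(u,\omega^{e,u})\,Y_e(u,\omega)\dif\Lambda(u).
\label{eq:reset}
\end{equation}
\end{lemma}

\begin{proof}
If $\tau_e<u$, then $e$ is not at risk at age $u$.  If $\tau_e\geq u$, the epidemics generated by $\omega$ and $\omega^{e,u}$ agree strictly before time $o_e+u$, since $e$ has made no contact in either.  This part of the epidemic determines $Y_e(u)$.  Hence
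\[
Y_e(u,\omega)=\ind\{\tau_e\geq u\}\,Y_e(u,\omega^{e,u}).
\]
Fix all contact intervals except $\tau_e$.  Then $G(u)=H(u,\omega^{e,u})Y_e(u,\omega^{e,u})$ is nonrandom, and by \eqref{eq:hazard} and Fubini's theorem both sides of \eqref{eq:reset} become $\int_0^\tau G(u)\Pr(\tau_e\geq u)\dif\Lambda(u)$.
\end{proof}

If $H$ is bounded and $H(u,\omega)$ depends only on the epidemic strictly before time $o_e+u$, resetting does not change it when $Y_e(u)=1$.  In that case
\begin{equation}
\E\int_0^\tau H\,(\mathrm{d}N_e-Y_e\dif\Lambda)=0.
\label{eq:past}
\end{equation}
In particular, $\E N(\tau)=\int_0^\tau\E Y\dif\Lambda$ in every epidemic.  The weight $1/Y(u)$, however, depends on later events.

\subsection{Estimation when who-infects-whom is observed}

\subsubsection{A counterexample to (A)}
\label{sec:household}
Take three people who can all contact each other, with person 1 imported.  Let all latent periods be $0$ and all infectious periods be $1$, let $T=2$, and let the hazard be a constant $\lambda$.  With $p=1-e^{-\lambda}\le\lambda$, the probabilities of zero, one and two transmissions are
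\[
(1-p)^2,\qquad 2p(1-p)^2,\qquad 3p^2-2p^3.
\]
In the first two cases $\T=1$.  If the only transmission is from 1 to 2 at age $u$, then the pairs $12$, $13$ and $23$ are all at risk at age $u$, so $\hat\Lambda(1)=1/3$.  The same holds with 2 and 3 exchanged.  With two transmissions, $\hat\Lambda(1)\le2$.  For $0<\lambda\le1/20$, it follows that
\begin{equation}
\E\hat\Lambda(1)\le\tfrac23\lambda+6\lambda^2<\lambda(1-3\lambda^2)\le\lambda\Pr(\T\geq1)\le\E\Lambda(1\wedge\T).
\label{eq:counter}
\end{equation}
This refutes (A).  It also shows that the mean of $\hat\Lambda(1)$ is less than $\Lambda(1)$, with or without conditioning on $\T\geq1$.  Since the infector is known when there is just one transmission, \eqref{eq:counter} applies to every marginal estimate as well, however $g$ is chosen.

\subsubsection{The exact bias}
Call a pair \emph{primary} if its source is imported.  Call the network and its imported infections a \emph{star design} if no two primary pairs share a target and no target of a primary pair is the source of any pair.

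\begin{theorem}
\label{thm:bias}
Let $Y^e(u)=Y(u,\omega^{e,u})$.  Then
\begin{equation}
\E\big[\hat\Lambda(\tau)-\Lambda(\tau\wedge\T)\big]
=\E\int_0^\tau\sum_{e:\,Y_e(u)=1}\Big(\frac1{Y^e(u)}-\frac1{Y(u)}\Big)\dif\Lambda(u).
\label{eq:bias}
\end{equation}
This vanishes for all choices of $\lambda$, $(\varepsilon_i)$, $(\iota_i)$, $T$ and $\tau$ if and only if the design is a star design.
\end{theorem}

\begin{proof}
Sum \eqref{eq:reset} over $e$ with $H=\ind\{Y>0\}/Y$, and subtract the mean of $\Lambda(\tau\wedge\T)=\int_0^\tau\sum_e(Y_e/Y)\dif\Lambda$.  This gives \eqref{eq:bias}.  In a star design, only primary pairs are ever at risk and each $Y_e$ depends on $\tau_e$ alone.  So $Y^e(u)=Y(u)$ whenever $Y_e(u)=1$, and the bias is zero.

For the converse, take $\iota_i=\tau=1$, $T=2$, latent periods in $[0,1]$, and a constant hazard $\lambda\downarrow0$.  With probability tending to one, all contact intervals exceed $1$.  On that event the risk set at each age in $(0,1]$ consists of the primary pairs, and the sum in \eqref{eq:bias} is a constant $c$.  The sum is always bounded by the number of pairs, so the bias is $c\lambda+o(\lambda)$.

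If the target of some primary pair is also a source, take all latent periods to be zero.  Then $Y^{ij}-Y$ is the number of pairs with source $j$, so $c<0$.  If there is no such target but two primary pairs share a target, take distinct latent periods.  Then $Y-Y^{ij}$ is the number of primary pairs $lj$ with $\varepsilon_l>\varepsilon_i$, so $c>0$.
\end{proof}

\subsubsection{An error bound for arbitrary networks}
Despite its bias, the estimator is accurate wherever the risk set is large.

\begin{theorem}
\label{thm:bound}
For every contact network and every integer $y\geq1$,
\begin{equation}
\E\sup_{0<s\le\tau:\ Y(s)\geq y}\big|\hat\Lambda(s)-\Lambda(s)\big|^2\le\frac{64\,\Lambda(\tau)}{y}.
\label{eq:bound}
\end{equation}
Consequently, $\hat\Lambda\to\Lambda$ uniformly on $[0,\tau]$ in probability along any sequence of epidemics with hazard $\lambda$ in which $Y(\tau)\to\infty$ in probability.
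\end{theorem}

To prove this, we keep only the first $r$ pairs to be at risk at each age.  Order the pairs by $o_e$, breaking ties by a fixed rule, and let $R_e(u)$ indicate that $e$ is among the first $r$ pairs at risk at age $u$.  Then $\sum_eR_e=Y\wedge r$, and $R_e(u)$ depends only on the epidemic strictly before $o_e+u$.  Define
\[
N^{(r)}(s)=\sum_e\int_0^sR_e\dif N_e,\qquad
M^{(r)}(s)=N^{(r)}(s)-\int_0^s(Y\wedge r)\dif\Lambda,\qquad
W_r=\sup_{s\le\tau}|M^{(r)}(s)|.
\]

\begin{lemma}
\label{lem:poisson}
For every integer $r\geq1$, $\E W_r^2\le4r\Lambda(\tau)$.
\end{lemma}

\begin{proof}
Let $f\geq0$ be a bounded measurable function on $(0,\tau]$, let $h=1-e^{-f}$, and put
\[
Z(t)=\exp\Big(\sum_e\int_0^\tau\ind\{o_e+u\le t\}R_e(u)\big[h(u)\dif\Lambda(u)-f(u)\dif N_e(u)\big]\Big).
\]
Then $Z(0)=1$ and $Z\le e^{r\Lambda(\tau)}$.  The function $Z$ is absolutely continuous between transmissions, and a transmission counted at age $u$ multiplies it by $1-h(u)$.  Since transmissions occur one at a time,
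\[
Z(T)-1=-\sum_e\int_0^\tau Z\big((o_e+u)-\big)\,h(u)R_e(u)\,\big[\mathrm{d}N_e(u)-Y_e(u)\dif\Lambda(u)\big].
\]
By \eqref{eq:past}, $\E Z(T)=1$.

Now fill the unused places in the risk set.  Given $\omega$, let $N'$ be a Poisson process on $(0,\tau]$ with mean measure $(r-Y\wedge r)\dif\Lambda$, and let $\Pi=N^{(r)}+N'$.  Conditioning on $\omega$ gives
\[
\E\,e^{-\int f\dif\Pi}
=\E\exp\Big(-\int f\dif N^{(r)}-\int h\,(r-Y\wedge r)\dif\Lambda\Big)
=e^{-r\int h\dif\Lambda}\,\E Z(T)=e^{-r\int h\dif\Lambda}.
\]
Taking $f$ to be a step function shows that $\Pi$ has independent Poisson increments with mean measure $r\dif\Lambda$.  By construction, $M^{(r)}(s)=\E[\Pi(s)-r\Lambda(s)\mid\omega]$.  Jensen's inequality and Doob's $L^2$ maximal inequality now give
\[
\E W_r^2\le\E\sup_{s\le\tau}|\Pi(s)-r\Lambda(s)|^2\le4\operatorname{Var}\Pi(\tau)=4r\Lambda(\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
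Suppose $s\le\tau$ and $Y(s)\geq y$.  For $u\le s$ we have $Y(u)\geq y$, so
\[
\frac1{Y(u)}=\sum_{r\geq y}\frac{\ind\{Y(u)\le r\}}{r(r+1)}.
\]
The set $\{u\in(0,s]:Y(u)\le r\}$ is empty or an interval $(a,s]$, and on it $\mathrm{d}N-Y\dif\Lambda=\mathrm{d}M^{(r)}$.  Therefore
\[
\big|\hat\Lambda(s)-\Lambda(s)\big|=\Big|\int_0^s\frac{\mathrm{d}N-Y\dif\Lambda}{Y}\Big|\le\sum_{r\geq y}\frac{2W_r}{r(r+1)}.
\]
The right side does not involve $s$.  By Lemma~\ref{lem:poisson}, its $L^2$ norm is at most
\[
\sum_{r\geq y}\frac{4\sqrt{\Lambda(\tau)}}{\sqrt r\,(r+1)}
\le8\sqrt{\Lambda(\tau)}\sum_{r\geq y}\Big(\frac1{\sqrt r}-\frac1{\sqrt{r+1}}\Big)=8\sqrt{\Lambda(\tau)/y}.
\]
This proves \eqref{eq:bound}.  The largest error on $[0,\tau]$ thus exceeds $\delta$ with probability at most $\Pr(Y(\tau)<y)+64\Lambda(\tau)/(y\delta^2)$, which gives consistency.
\end{proof}

The order $1/y$ is that of the classical variance for $y$ independent lifetimes.  The bound also covers mass-action models, where $\Lambda=\Lambda_*/(n-1)$.  Taking $y=(n-1)y_*$ gives the bound $64\Lambda_*(\tau)/y_*$ for $(n-1)\hat\Lambda$ as an estimator of $\Lambda_*$, whatever the value of $n$.

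Exact unbiasedness can be recovered on any network by discarding data.  By \eqref{eq:past} with $H=R_e$, the estimator $N^{(r)}(\tau)/r$ has the same mean as $\int_0^\tau\min(1,Y/r)\dif\Lambda$, which equals $\Lambda(\tau)$ when $Y(\tau)\geq r$.  For $r=1$ this is the identity in (A), with $N^{(1)}$ in place of $\hat\Lambda$.

\subsection{Estimation when who-infects-whom is not observed}
Fix the observed times and a choice of infectors $v_j\in\V_j$.  Apart from ties, this outcome occurs exactly when $\tau_{v_jj}=a_{v_jj}$ for $j\in J$ and every other contact interval exceeds the time its pair spends at risk.  In order of infection, the map from $(\tau_{v_jj})$ to $(t_j)$ is triangular with unit diagonal.  So the outcome has density $\prod_j\lambda(a_{v_jj})\exp(-\int Y\dif\Lambda)$, and summing over infectors gives the likelihood
\begin{equation}
L=\prod_{j\in J}\Big(\sum_{i\in\V_j}\lambda(a_{ij})\Big)\exp\Big(-\int_0^\infty Y\dif\Lambda\Big).
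\label{eq:lik}
\end{equation}
Dividing the density by $L$ shows that, for $g=\lambda$, the $p_{ij}$ in \eqref{eq:marginal} are the conditional probabilities of the possible infectors.  Thus $\widetilde\Lambda(\cdot|\lambda)$ is the conditional mean of $\hat\Lambda$ given the observed times, which determine $Y$.  By iterated expectation and Jensen's inequality, \emph{Theorems~\ref{thm:bias} and~\ref{thm:bound} also hold for $\widetilde\Lambda(\cdot|\lambda)$.}

From now on, assume $J\neq\emptyset$.  Narrow spikes of $\lambda$ at the candidate ages make \eqref{eq:lik} arbitrarily large, so a nonparametric MLE must be defined by allowing $\Lambda$ to jump.  There are two conventions.  The \emph{Poisson form}, used in \citet{Kenah2012}, replaces $\lambda(a_{ij})$ in \eqref{eq:lik} by the jump $q_{ij}=\Delta\Lambda(a_{ij})$.  The \emph{Kaplan-Meier form}, used in \citet{Kenah2011}, sums over infectors the probability of the outcome described above.  In both, deleting hazard from ages in $(0,\T]$ other than the candidate ages increases the likelihood whenever it is positive, so only the $q_{ij}$ matter.

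\begin{theorem}
\label{thm:mle}
Suppose the candidate ages are distinct.  Under either convention, the nonparametric MLE on $[0,\T]$ is unique.  It is the Nelson-Aalen estimate obtained by attributing each $j\in J$ to the $i\in\V_j$ with the greatest candidate age.
\end{theorem}

\begin{proof}
The likelihood is a product over $j$ of factors involving disjoint sets of jumps.  Fix $j$, and write $q_i=q_{ij}$, $y_i=Y(a_{ij})$ and $y=\min_iy_i$.  The pair $ij$ leaves the risk set just after age $a_{ij}$, so this minimum is attained only at the greatest candidate age.  With $s=\sum_iq_i$, the Poisson factor is
\[
s\,e^{-\sum_iy_iq_i}\le s\,e^{-ys}.
\]
With $Q=\prod_i(1-q_i)$, the Kaplan-Meier factor is
\[
\Big(\sum_iq_i\prod_{l\neq i}(1-q_l)\Big)\prod_i(1-q_i)^{y_i-1}\le(1-Q)\,Q^{y-1},
\]
because exactly one success in independent trials is no more likely than at least one.  The bounds are largest only at $s=1/y$ and $Q=1-1/y$, respectively.  In each case, the factor attains that largest value exactly when $q_i=0$ for all $i$ with $y_i>y$ and the remaining jump is $1/y$.
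\end{proof}

\paragraph{A counterexample to (B)}
In the household of Section~\ref{sec:household}, the event $t_2<t_3<1$ has positive probability.  On it, the candidate ages $t_2$, $t_3$ and $t_3-t_2$ are almost surely distinct, and the MLE has no jump at $t_3-t_2$.  Run the algorithm with a Gaussian kernel smoother of any fixed bandwidth $\sigma$.  For $k\geq1$, any two values of $g^{(k)}$ on $[0,1]$ have ratio at most $\kappa=\exp(1/(2\sigma^2))$.  So $p_{23}\geq1/(1+\kappa)$, and every later iterate jumps by at least $1/(3+3\kappa)$ at $t_3-t_2$.  No subsequence of the iterates converges to the MLE.

\medskip
The estimate in Theorem~\ref{thm:mle} appears in \citet[Section~2.3]{Kenah2011} as the degenerate limit that smoothing is introduced to avoid.  The theorem shows that this limit is the nonparametric MLE itself.

\subsection{Estimating the hazard function}
\label{sec:hazard}
Assertion (B) becomes true when the smoothing step is matched to the family over which the likelihood is maximized.  Ties among candidate ages are now allowed.  Let $\mu$ be Lebesgue measure or counting measure on the set of candidate ages.  Choose finitely many functions $B_b\geq0$, scaled so that $\int YB_b\dif\mu=1$, and consider cumulative hazards with $\mu$-density $g_x=\sum_bx_bB_b$, where $x\geq0$.  With $A_{jb}=\sum_{i\in\V_j}B_b(a_{ij})$, the logarithm of \eqref{eq:lik} is
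\[
\ell(x)=\sum_{j\in J}\ln(Ax)_j-\sum_bx_b.
\]
Assume that $A$ has no zero row, as otherwise $\ell\equiv-\infty$.  The smoothing step replaces $x$ by $x^+$, where
\begin{equation}
x_b^+=\int\frac{x_bB_b}{g_x}\,Y\dif\widetilde\Lambda(\cdot|g_x)=\sum_{j\in J}w_{jb}(x),
\qquad w_{jb}(x)=\frac{A_{jb}x_b}{(Ax)_j}.
\label{eq:smooth}
\end{equation}
The $B_b$ may be B-splines or kernels.  If they are multiples of the indicators of disjoint bins, the new hazard in each bin is the expected number of transmissions divided by the time at risk.  If $\mu$ is counting measure and each bin is one candidate age, the new hazard is just the jump of $\widetilde\Lambda$, so there is no smoothing.

\begin{theorem}
\label{thm:em}
From any starting point with positive coordinates, the iterates $x^{(k)}$ of \eqref{eq:smooth} converge to a global maximizer $z$ of $\ell$, and $\widetilde\Lambda(\cdot|g_{x^{(k)}})$ converges uniformly to $\widetilde\Lambda(\cdot|g_z)$.  Without smoothing, this limit is a nonparametric MLE in the Poisson form, and also in the Kaplan-Meier form if the candidate ages are distinct.
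\end{theorem}

\begin{proof}
A zero column of $A$ has coefficient zero after one step and at every maximizer, so we may delete it.  The iterates then stay positive.  The function $\ell$ is upper semicontinuous and tends to $-\infty$ at infinity, so it has a maximizer $z$.  The conditions $z_b\,\partial_b\ell(z)=0$ say that $z^+=z$.  Since $\sum_bw_{jb}=1$, both $z$ and all iterates after the starting point lie in the simplex $\sum_bx_b=|J|$.  There, $D(z,x)=\sum_bz_b\ln(z_b/x_b)$ is nonnegative, and it tends to zero if and only if $x\to z$.  For such an iterate $x$, the log-sum inequality gives
\begin{equation}
D(z,x^+)\le\sum_{j,b}w_{jb}(z)\ln\frac{w_{jb}(z)}{w_{jb}(x)}
=D(z,x)-\sum_j\ln\frac{(Az)_j}{(Ax)_j}
=D(z,x)-\big[\ell(z)-\ell(x)\big].
\label{eq:descent}
\end{equation}
The nonnegative gaps $\ell(z)-\ell(x^{(k)})$ are therefore summable, so every limit point of the iterates is a maximizer.  Now take $z$ to be such a limit point.  Then $D(z,x^{(k)})$ is nonincreasing by \eqref{eq:descent} and tends to zero along a subsequence, so $x^{(k)}\to z$.  As each $(Az)_j>0$, the finitely many weights $p_{ij}$ in \eqref{eq:marginal} converge too.

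Without smoothing, the family contains every cumulative hazard supported on the candidate ages, and $z^+=z$ says that $\widetilde\Lambda(\cdot|g_z)$ has jumps $g_z$.  So the limit maximizes the Poisson form.  The last assertion follows from Theorem~\ref{thm:mle}.
\end{proof}

\section{Discussion}
\label{sec:discussion}
Theorem~\ref{thm:bias} determines the networks on which (A) holds, using only Fubini's theorem.  Theorem~\ref{thm:bound} takes more work, but it justifies the Nelson-Aalen estimator in a single large epidemic with no condition on the network.  Theorems~\ref{thm:mle} and~\ref{thm:em} show in what sense the marginal estimator can be an MLE.  These results have the following limitations:
\begin{enumerate}
\item We assumed mutually independent contact intervals, as in \citet{Kenah2012}.  \citet{Kenah2011} asks only for independence among pairs with a common source or a common target.  Our counterexamples satisfy both assumptions, but the weaker one is too weak for Lemma~\ref{lem:reset}.  On the chain $1\to2\to3$, with $\tau_{23}=\tau_{12}$ and the parameters of Section~\ref{sec:household}, we have $\E N(1)=2\lambda+O(\lambda^2)$ while $\int_0^1\E Y\dif\Lambda=\lambda+O(\lambda^2)$.
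\item For unknown infectors, the error bound uses the true hazard in the weights $p_{ij}$.  We have not proved consistency with estimated weights, and Appendix~\ref{app:mle} shows that it can fail without smoothing.
\item Theorem~\ref{thm:em} concerns a fixed family of functions $B_b$.  It does not cover a smoothing parameter chosen afresh by cross-validation at each iteration.
\item We have not examined the variance estimates or confidence limits proposed for either estimator.
\end{enumerate}

\appendix
\section{Inconsistency of the nonparametric MLE}
\label{app:mle}
Consider $K$ independent groups of three.  In each group, persons 1 and 2 are imported and both can contact person 3.  Let $\varepsilon_1=0$, $\varepsilon_2=1$, $\iota_1=\iota_2=2$, $T=3$ and $\lambda\equiv1$.  The candidate ages are almost surely distinct, so Theorem~\ref{thm:mle} applies.  The MLE attributes every infection up to time $2$ to person 1, and every later infection has a candidate age greater than $1$.  Its jumps in $(0,1]$ therefore come exactly from the groups with $t_3\le1$.

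For $u\le1$, the time $t_3$ has density $e^{-u}$, and the mean number of pairs at risk per group is
\[
\Pr(t_3\geq u)+\Pr(t_3\geq1+u)=e^{-u}+e^{-1-2u}.
\]
By the Glivenko-Cantelli theorem, $Y/K$ converges uniformly on $(0,1]$ to this function, which is bounded away from zero.  By the strong law of large numbers, the MLE at age $1$ then converges almost surely to
\[
\int_0^1\frac{e^{-u}}{e^{-u}+e^{-1-2u}}\dif u=1-\ln\frac{1+e^{-1}}{1+e^{-2}}\approx0.81,
\]
whereas $\Lambda(1)=1$.

\end{document}
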